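\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}} (restated)\textbf{.}\itshape}{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{The Computational Power of Optimization\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan and Koren showed that an optimization oracle cuts the time needed to learn with $N$ experts from $\tTh(N)$ to $\tTh(\sqrt N)$ when the adversary is oblivious. We ask how much of this speedup survives when the adversary reacts to the player. The answer depends on a parameter absent from their bounds, the number $M\ge N$ of actions available to the adversary: small constant average regret takes time $\tTh(\min\{N,\sqrt{N\log M}\})$. In particular, the speedup disappears against a general adaptive adversary, which refutes the extension to such adversaries stated in their paper. For algorithms that use the oracle only to find the current leader, we also determine the dependence on the target regret $\eps$. Provided $M\ge\eps^{-20}$, the optimal time is $\tTh(\min\{N/\eps^2,\sqrt{N\log M}/\eps^3\})$.

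We further show that solving an $N\times M$ zero-sum game to small constant accuracy with best-response oracles takes time $\tTh(\min\{N,\sqrt{N\log M}\})$. For square games this supplies a proof of the $\tO(\sqrt N)$ bound, which had been derived from the refuted statement.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a player repeatedly chooses one of $N$ experts, an adversary chooses an action that assigns a loss to each expert, and the player tries to do nearly as well as the best single expert. Multiplicative weights achieves this in time roughly linear in $N$. It does so even when the adversary is \emph{adaptive}, that is, chooses its actions after watching the player's earlier choices. Applications to games, linear programming and boosting rely on this robustness, because there the losses are computed in response to the player.

\citet{HK} studied how much time is saved by an \emph{optimization oracle}, which returns the best expert against any given distribution over actions. For an oblivious adversary, who fixes its actions in advance, they showed that $\tTh(\sqrt N)$ time is necessary and sufficient.\footnote{The symbols $\tO,\tOm,\tTh$ hide factors polylogarithmic in $N$, $1/\eps$ and $1/\delta$. They never hide a dependence on $M$. Statements of \citet{HK} are numbered as in the arXiv version.} Their model is a loss matrix with a row for each expert and a column for each action, yet the number of columns plays no part in their bounds. An oblivious adversary has little use for spare columns. An adaptive one may need many, since it must have a reply ready for whatever the player does. This suggests a question: \emph{How does the time needed to learn with an optimization oracle depend on the number of actions that an adaptive adversary can choose from?}

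We answer this question up to logarithmic factors. With $M\ge N$ actions, the time required for small constant average regret is
\[
\tTh\big(\min\{N,\sqrt{N\log M}\}\big).
\]
The quadratic speedup thus survives when $M$ is polynomial in $N$, and is lost when $M$ is exponential. Even for square matrices, adaptivity has a price. Among algorithms that use the oracle only to identify the leading expert, as the Hazan--Koren algorithm does, regret $\eps\ge N^{-1/20}$ takes time $\tTh(\sqrt N/\eps^3)$. Against an oblivious adversary, $\tO(\sqrt N/\eps^2)$ suffices.

These results correct the existing picture. Corollary~14 of \citet{HK} and its proof assert that their guarantee extends to all adaptive adversaries with the same running time. The argument needs the law of the player's next choice, given the past, to depend on the past losses alone. However, their algorithm draws a random set of experts once and keeps it, and its choices reveal that set. Our lower bounds show that no other implementation can satisfy the claim. Their oblivious upper bound and their lower bounds remain true.

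Finally, we consider zero-sum games with best-response oracles. Theorem~3 of \citet{HK}, which gives time $\tO(\sqrt N/\eps^2)$ for $N\times N$ games, is deduced from their Corollary~14. We show that $N\times M$ games can be solved in time $\tO(\sqrt{N\log M}/\eps^3)$, and prove a lower bound that matches in both $N$ and $M$. This restores the $\sqrt N$ dependence for square games. We do not recover the factor $\eps^{-2}$: the optimal dependence on $\eps$ with unrestricted oracle calls remains open, both for games and for adaptive online learning.

\subsection{Related Work}

\paragraph{Online-to-offline reductions.}
The $\Omega(\sqrt N)$ lower bound of \citet{HK} hides a chain of good experts in blocks of bad ones; see also \citet[Theorem~14.1]{Hazan}. Our constructions build on this device. \citet{HHSY} and \citet{BDGR} transferred square-root lower bounds to smoothed online learning. Another line of work bounds mistakes and oracle calls in terms of the Littlestone dimension of a possibly infinite class \citep{AADDF,AHR}. We know of no earlier runtime lower bound above $\sqrt N$ for constant regret in the Hazan--Koren model.

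\paragraph{Adaptivity under resource constraints.}
\citet{PR} separated adaptive from oblivious adversaries for experts algorithms with small \emph{memory}. Their adversary penalizes recently played experts while preserving some good one, and we borrow this principle. Their model has no oracle and no limit on the number of loss vectors. \citet{BY} showed that the size of a random sample robust to an adaptive stream scales with the logarithm of the number of test sets, which parallels the role of $\log M$ here.

\paragraph{Solution of zero-sum games.}
With payoff queries alone, an $N\times M$ game can be solved in time nearly linear in $N+M$ \citep{GK}. A best-response oracle for the column player gives time $\tO(N/\eps^2)$ however large $M$ is \citep{FS}; \citet{HLP} study this setting with approximate oracles. Our results show that a second oracle, for the row player, improves on this by a power of $N$ exactly when $\log M\le N^{1-\Omega(1)}$.

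\section{Formal Setup and Statement of Results}

There are $N\ge2$ experts, $M\ge2$ actions and a loss function $\ell:[N]\times[M]\to[0,1]$, which is fixed in advance and unknown to the player. The player knows $N$, $M$ and the target accuracy, and sets a horizon $T$ accordingly. In round $t$ it picks an expert $x_t$ and then sees an action $y_t$. An \emph{adaptive} adversary chooses $y_t$ as a randomized function of $x_1,\dots,x_{t-1}$. We write
\[
L_t(x)=\sum_{j\le t}\ell(x,y_j),\qquad \Reg(t)=\sum_{j\le t}\ell(x_j,y_j)-\min_x L_t(x),
\]
and call $\Reg(T)/T$ the average regret. A minimizer $x_t^*$ of $L_t$ is a \emph{leader}.

The player has the two oracles of \citet{HK}. The value oracle $\Val(x,y)$ returns $\ell(x,y)$. The optimization oracle $\Opt(q)$ returns some minimizer of $\E_{y\sim q}\,\ell(x,y)$. The distribution $q$ is passed as a list of atoms with positive, possibly unnormalized weights, which may be edited between calls. Each round, oracle call, edit of an atom and arithmetic operation costs one unit of time, and running times are worst-case. In the weaker \emph{leader-feedback} model there is no $\Opt$. The player has $\Val$ and is told a leader after each round, with ties broken arbitrarily.

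\subsection{Main Results}

\begin{theorem}\label{thm:upper}
For all $\eps,\delta\in(0,1)$ there is a leader-feedback algorithm whose average regret against any adaptive adversary is at most $\eps$ with probability at least $1-\delta$, and whose total running time is
\[
\tO\big(\min\{N/\eps^2,\ \sqrt{N\log M}/\eps^3\}\big).
\]
\end{theorem}

The dependence on $N$ and $M$ cannot be improved, even with full use of the oracle.

\begin{theorem}\label{thm:lower}
Let $M\ge N$. Any algorithm with access to $\Val$ and $\Opt$ that guarantees expected average regret at most $\frac12$ against adaptive adversaries needs time $\Omega(\min\{N,\sqrt{N\log(2M/N)}\})$. This holds even if the losses are binary and the best expert has zero loss.
\end{theorem}

The two bounds match because $\log_2M\le\log_2(2M/N)\cdot\log_2(2N)$. With leader feedback, Theorem~\ref{thm:upper} is tight in $\eps$ as well.

\begin{theorem}\label{thm:leader}
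Let $\eps\le\frac12$ and $M\ge\max\{N,\eps^{-20}\}$. Any leader-feedback algorithm that guarantees expected average regret at most $\eps$ against adaptive adversaries needs time $\tOm(\min\{N/\eps^2,\sqrt{N\log M}/\eps^3\})$.
\end{theorem}

The proof of Theorem~\ref{thm:upper} uses $M$ only to bound the number of distinct columns $\ell(\cdot,y)$. If these are binary and form a class of VC dimension $v\ge1$ over the experts, then Sauer's lemma allows $M=(N+1)^v$, and the time is $\tO(\sqrt{Nv}/\eps^3)$.

\subsection{Zero-sum Games with Best-response Oracles}

In a game $G\in[0,1]^{N\times M}$ the row player minimizes, and the column player maximizes, the payoff $G(p,q)=p^{\mathsf T}Gq$. By symmetry we assume $N\le M$. Mixed strategies $(p,q)$ form an \emph{$\eps$-equilibrium} if neither player gains more than $\eps$ by deviating. An algorithm may query entries of $G$, and may call oracles $\BR^1(q)$ and $\BR^2(p)$ that return a best row against $q$ and a best column against $p$. Costs are as above.

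\begin{theorem}\label{thm:gupper}
An $\eps$-equilibrium can be found with probability at least $1-\delta$ in time $\tO(\min\{N/\eps^2,\sqrt{N\log M}/\eps^3\})$.
\end{theorem}

\begin{theorem}\label{thm:glower}
Finding a $\frac14$-equilibrium with probability $\frac23$, or estimating the value of the game within $\frac13$ with probability $0.6$, requires time $\Omega(\min\{N,\sqrt{N\log(2M/N)}\})$.
\end{theorem}

For $M=N$ this also removes the factor $\log^3N$ from the lower bound of \citet{HK}.

\subsection{Overview of the Approach and Techniques}

To see why adaptivity can be so costly, suppose that $\Theta(T)$ flawless experts are hidden among the $N$. In every round the adversary spoils the current leader and the expert just played. The oracle then reveals only experts that are about to be spoiled. Each successful round needs a new flawless expert, and finding one takes about $N/T$ guesses, so the total time is about $N$ for every horizon. With only $M$ actions the adversary cannot spoil arbitrary sets. It can, however, give the experts about $\log M$ colors and spoil any set of colors. The player must then find about $\log M$ flawless experts, at a total cost of $T+(N/T)\log M\ge\sqrt{N\log M}$.

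Like that of \citet{HK}, our algorithm competes with a random sample of experts and with recent leaders, stored in buffers of geometrically growing sizes. Their analysis ranks the experts by the last time they lead, and this ranking depends on the sample once the adversary adapts. We prove instead that, \emph{simultaneously for all action sequences}, few experts ever get far ahead of the sample. The proof combines sparse approximation \citep{Alt,LY}, as used in margin bounds for boosting \citep{SFBL}, with the sample-and-count-violators reasoning of \citet{Cla}. To compete with all the buffers at once we use a sampled multiplicative update on regrets, in the style of \citet{BM} and \citet{CMS}.

We use two standard inequalities. By Hoeffding's, a sum of $j$ terms, each confined to an interval of length $r$, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(jr^2))$. This holds for independent terms, for martingale differences, and for sampling without replacement \citep{Hoe}. By Ville's, a nonnegative supermartingale started at $a$ ever exceeds $a/\delta$ with probability at most $\delta$.

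\section{An Algorithm for Adaptive Adversaries}\label{sec:alg}

Algorithm~1 keeps experts in \emph{slots}, which are grouped into \emph{buffers}. We write $k_i$ for the size of the buffer containing slot $i$.

\begin{center}\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Parameters:} $N,M,\eps,\delta$
\begin{enumerate}[nosep,leftmargin=0.6cm]
\item Set $\alpha=\eps/10$, $\Lambda=12\ln(N/(\alpha\delta))$ and $s=\lceil8\Lambda/\alpha^2\rceil$. Let $K$ be the least power of two that is at least $\min\{N,\sqrt{2Ns\ln(M(s+1))}\}$, and set $T=\lceil K\Lambda/\alpha^2\rceil$.
\item Fill a buffer $R$ of $K$ slots with independent uniform experts. If $K\ge N$, fill it instead so that every expert appears.
\item For $k=1,2,4,\dots,K$, create a buffer $B_k$ of $k$ slots holding expert $1$. Give every slot of every buffer weight $w(i)=1$. Start an empty list of leaders.
\item For $t=1,\dots,T$:
\begin{enumerate}[nosep]
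\item Draw a slot $i$ with probability proportional to $w(i)/k_i$ and play its occupant $x_t$. Observe $y_t$ and $x_t^*$.
\item In each buffer draw a uniform slot $i$. With $e$ its occupant, set
\[w(i)\leftarrow w(i)\big(1+\alpha(\ell(x_t,y_t)-\ell(e,y_t))\big)+1.\]
\item If $x^*_t$ is not among the last $K$ entries of the list, append it. If it becomes entry number $n$, write it into slot $n\bmod k$ of each $B_k$, leaving the weights unchanged.
\end{enumerate}
\end{enumerate}
\end{minipage}}\\[4pt] Algorithm 1: Learning with leader feedback against an adaptive adversary.
\end{center}

We prove a stronger statement, which we need for games. Theorem~\ref{thm:upper} follows by rescaling $\delta$.

\begin{restated}{thm:upper}
With probability at least $1-3\delta$, Algorithm~1 has $\Reg(T)\le8\alpha T$. This holds even if the adversary chooses $y_t$ knowing the entire state of the algorithm at the start of round $t$. The algorithm takes $\tO(K)$ time to initialize and $\tO(1)$ time per round.
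\end{restated}

Since $K<2N$, there are fewer than $6N$ slots, and $T\le3N\Lambda/\alpha^2$. With $Z=N/(\alpha\delta)\ge10$ this gives $12NT/\delta\le432Z^2\ln Z\le Z^6$, that is,
\begin{equation}\label{eq:Lambda}
\Lambda\ge2\ln(12NT/\delta).
\end{equation}

The first lemma concerns the sample. For $\mathbf y=(y_1,\dots,y_T)$, define
\[
V(\mathbf y)=\Big\{x:\ L_t(x)<\min_{z\in R}L_t(z)-\alpha T\ \text{ for some }t\le T\Big\}.
\]

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$ over $R$, every $\mathbf y\in[M]^T$ has $|V(\mathbf y)|\le K$.
\end{lemma}

\begin{proof}
This is trivial if $K\ge N$, so assume that $R$ is random. For $u\in[M]^s$ and $c\in\{0,\dots,s\}^s$, let
\[
U_j(x)=\sum_{i\le j}\ell(x,u_i),\qquad F(u,c)=\{x:\ U_j(x)<c_j\text{ for some }j\in[s]\}.
\]
These sets do not depend on $R$, and there are at most $(M(s+1))^s$ of them. A fixed set of more than $K$ experts avoids $R$ with probability at most $e^{-K^2/N}\le(M(s+1))^{-2s}$. Hence, except with probability $(M(s+1))^{-s}\le\delta$, every $F(u,c)$ that avoids $R$ has size at most $K$. It remains to enclose each $V(\mathbf y)$ in such a set.

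Fix $\mathbf y$ and draw $t_1,\dots,t_s$ independently and uniformly from $[T]$. For each $x$ and $t$, the inequality
\[
\Big|\frac Ts\sum_{i:\,t_i\le t}\ell(x,y_{t_i})-L_t(x)\Big|\le\frac{\alpha T}4
\]
fails with probability at most $2e^{-s\alpha^2/8}\le2e^{-\Lambda}<1/(NT)$. So some choice satisfies all $NT$ inequalities. Sort it in increasing order, and put $u_i=y_{t_i}$ and $c_j=\lfloor\min_{z\in R}U_j(z)\rfloor$. Then $F(u,c)$ avoids $R$. If $x\in V(\mathbf y)$ is witnessed by time $t$, then $j=|\{i:t_i\le t\}|$ satisfies $U_j(x)<\min_{z\in R}U_j(z)-\alpha s/2$. This forces $j\ge1$, and since $\alpha s/2\ge1$ it gives $U_j(x)<c_j$. Thus $V(\mathbf y)\subseteq F(u,c)$.
\end{proof}

Next we show that the algorithm competes with every slot on every interval. Let $e_t(i)$ and $w_t(i)$ be the occupant and weight of slot $i$ at the start of round $t$, and let $r_t(i)=\ell(x_t,y_t)-\ell(e_t(i),y_t)$.

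\begin{lemma}\label{lem:slots}
With probability at least $1-2\delta$, for all slots $i$ and all $0\le a\le b\le T$,
\[
\sum_{t=a+1}^b r_t(i)\le2\alpha(b-a)+k_i\Lambda/\alpha .
\]
\end{lemma}

\begin{proof}
Let $W_t=\sum_iw_t(i)$, and let $J\le6N$ be the number of buffers. Given the past and $y_t$,
\[
\E[W_{t+1}-W_t]=J+\alpha\sum_i\frac{w_t(i)}{k_i}\big(\E\,\ell(x_t,y_t)-\ell(e_t(i),y_t)\big)=J,
\]
by the choice of the distribution of $x_t$. So $W_t+J(T+1-t)$ is a nonnegative martingale for $t\le T+1$, with initial value at most $12NT$. With probability at least $1-\delta$, all weights therefore stay below $12NT/\delta$. They are also always at least $1$.

Fix $i$ and $a<T$, and let $\chi_t$ indicate that slot $i$ is updated in round $t$. Given the past, $x_t$ and $y_t$,
\[
\E\,(1+\alpha r_t(i))^{-\chi_t}=1-\frac1{k_i}\cdot\frac{\alpha r_t(i)}{1+\alpha r_t(i)}\le\exp\Big(-\frac{\alpha r_t(i)-2\alpha^2}{k_i}\Big),
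\]
using $v/(1+v)\ge v-2v^2$ for $|v|\le\frac12$. Thus
\[
\prod_{t=a+1}^b(1+\alpha r_t(i))^{-\chi_t}\exp\Big(\frac{\alpha r_t(i)-2\alpha^2}{k_i}\Big)
\]
is a nonnegative supermartingale in $b$. With probability at least $1-\delta$ it stays below $6NT/\delta$ for all $i$ and $a$. The update rule gives $\prod_{t=a+1}^b(1+\alpha r_t(i))^{\chi_t}\le w_{b+1}(i)/w_{a+1}(i)\le12NT/\delta$. Multiplying the two bounds and using \eqref{eq:Lambda}, we obtain $\sum_{t=a+1}^b(\alpha r_t(i)-2\alpha^2)\le k_i\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A round changes $O(\log K)$ slots. A binary tree of partial sums supports the sampling, and a search tree supports the membership test in step 4(c). This gives the running time.

Assume the conclusions of both lemmas. Since $L_a(x_b^*)\ge\min_xL_a(x)$, for all $a\le b$ we have
\begin{equation}\label{eq:step}
\Reg(b)\le\Reg(a)+\sum_{t=a+1}^b\big(\ell(x_t,y_t)-\ell(x^*_b,y_t)\big).
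\end{equation}
Let $t_0$ be the last $t\in\{0,\dots,T\}$ with $\min_xL_t(x)\ge\min_{z\in R}L_t(z)-\alpha T$. Lemma~\ref{lem:slots}, applied to the best slot of $R$, gives
\[
\Reg(t_0)\le2\alpha t_0+K\Lambda/\alpha+\alpha T.
\]
Every leader after round $t_0$ lies in $V(\mathbf y)$, and any $K+1$ consecutive entries of the list are distinct. By Lemma~\ref{lem:sample}, at most $K$ entries are appended after round $t_0$.

We now walk back from $b=T$ to $t_0$. Given $b>t_0$, let $a\le b$ be the latest round in which $x^*_b$ was appended, and let $j$ be the number of entries appended in rounds $a,\dots,b$. Then $1\le j\le K$. Let $k\le\min\{2j,K\}$ be the least power of two that is at least $j$. The expert $x^*_b$ occupies one slot of $B_k$ throughout rounds $a+1,\dots,b$. If $a>t_0$, then \eqref{eq:step} and Lemma~\ref{lem:slots} give
\[
\Reg(b)\le\Reg(a-1)+1+2\alpha(b-a)+2j\Lambda/\alpha,
\]
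and we continue from $a-1$. If $a\le t_0$, they give $\Reg(b)\le\Reg(t_0)+2\alpha(b-t_0)+K\Lambda/\alpha$, and we stop.

Steps of the first kind cover disjoint intervals after $t_0$. Their values of $j$ therefore sum to at most $K$, and there are at most $K$ such steps. Altogether,
\[
\Reg(T)\le3\alpha T+4K\Lambda/\alpha+K\le8\alpha T.\qedhere
\]
\end{proof}

\section{Solving Zero-sum Games with Best-response Oracles}

Only the player with fewer strategies needs to learn. The row player runs Algorithm~1 with $\ell=G$. If $p_t$ is the distribution from which it draws $x_t$, the column player replies with $y_t=\BR^2(p_t)$. The leader is obtained by calling $\BR^1$ on the empirical distribution of $y_1,\dots,y_t$. The output is the pair $(\bar p,\bar q)$ of empirical distributions of the $x_t$ and the $y_t$.

\begin{restated}{thm:gupper}
This procedure takes time $\tO(T)$, and with probability at least $1-5\delta$ its output satisfies $\max_yG(\bar p,y)-\min_xG(x,\bar q)\le\eps$. In particular, it is then an $\eps$-equilibrium.
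\end{restated}

\begin{proof}
The unnormalized lists passed to the oracles change in $O(\log K)$ atoms per round, which gives the running time.

For a fixed $f\in[0,1]^N$, the martingale $\sum_t(f(x_t)-\E_{x\sim p_t}f(x))$ ends above $\alpha T$ with probability at most $e^{-2\alpha^2T}\le e^{-2K\Lambda}$. If $K<N$, then $K^2\ge N\ln M$ implies $M\le e^K$, and we take a union bound over the columns. If $K\ge N$, we take it over the $2^N\le e^K$ vectors in $\{0,1\}^N$, whose convex hull contains the columns. In either case, except with probability $e^{K-2K\Lambda}\le\delta$,
\[
\max_yG(\bar p,y)\le\max_y\frac1T\sum_tG(p_t,y)+\alpha\le\frac1T\sum_tG(p_t,y_t)+\alpha .
\]
By the same martingale bound, $\sum_tG(p_t,y_t)\le\sum_tG(x_t,y_t)+\alpha T$ except with probability $\delta$. The restated Theorem~\ref{thm:upper} gives $\frac1T\sum_tG(x_t,y_t)\le\min_xG(x,\bar q)+8\alpha$ except with probability $3\delta$. The errors sum to $10\alpha=\eps$.
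\end{proof}

\section{Lower Bounds}\label{sec:lower}

We prove Theorems~\ref{thm:lower} and~\ref{thm:glower} from one construction, and defer Theorem~\ref{thm:leader} to Appendix~\ref{sec:leader}. Throughout this section,
\[
D=\min\{N,\log_2(2M/N)\},
\]
and the algorithm runs in time $\tau$, where $1\le\tau\le c\sqrt{ND}\le cN$ and $c$ is a small absolute constant. In particular $N\ge1/c$. Since $M\ge N2^{D-1}$,
\begin{equation}\label{eq:D}
ND\,2^{D/2}/M\le2D\,2^{-D/2}=O(1).
\end{equation}
Our instances are random. By averaging, it suffices to defeat deterministic algorithms.

\paragraph{The construction.}
Given $H\le N$ and $C$, fix disjoint blocks $X_1,\dots,X_H$ of $n=\lfloor N/H\rfloor\ge N/(2H)$ experts each. The \emph{color} of the index $i$, and of the experts in $X_i$, is $i\bmod C$. In each block, independently, \emph{mark} a uniformly random expert $z_i$. For $0\le a\le H$ and a set $S$ of colors, define an action $(a,S)$ by
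\[
\ell(x,(a,S))=\begin{cases}0&\text{if $x=z_i$ for some $i>a$ whose color is not in $S$,}\\1&\text{otherwise.}\end{cases}
\]
Some or all of these pairs are declared \emph{real}, and receive names in $[M]$ through an independent uniformly random injection. All other names denote \emph{blank} actions, with loss zero for every expert. If the support of $q$ is entirely blank, $\Opt(q)$ returns expert $1$. Otherwise it returns the minimizer $z_i$ with the least $i$. A marked minimizer exists because marked experts dominate unmarked ones.

The algorithm \emph{mentions} an expert or action when it plays it, passes it to $\Val$, or writes it in a list. We tell it for free whether each mentioned expert is marked, and which pair is denoted by each action that the adversary or an oracle gives it. At times we also \emph{announce} some $z_i$. A \emph{hit} is the first mention of a marked expert that has not been announced. The run is \emph{aborted} if the algorithm mentions a real action that it has not been given.

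\begin{lemma}\label{lem:guess}
Suppose that, until the run is aborted, the indices announced and the pairs given are determined by the information already disclosed, and that oracle answers carry no further information. Then the expected number of hits before any abort is at most $4\tau/n$, and the probability of an abort is at most $4\tau H2^C/M$.
\end{lemma}

\begin{proof}
Given the disclosed information, each $z_i$ that is neither hit nor announced is uniform on the unmentioned part of $X_i$. While fewer than $n/2$ experts of a block have been mentioned, a new mention there is a hit with probability at most $2/n$. At most $2\tau/n$ blocks ever reach $n/2$ mentioned experts, and each contains one marked expert. This proves the first claim.

Likewise, the real actions not yet given have uniformly random names among the at least $M-2\tau\ge M/2$ names not yet seen. There are at most $2H2^C$ real actions and at most $\tau$ guesses.
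\end{proof}

In both applications the abort bound is less than $1$, so there are enough names for the real actions. The next lemma ensures that our adversaries do not run out of blocks.

\begin{lemma}\label{lem:pointer}
Let $C\le2P$, and let $S_1\subseteq\dots\subseteq S_P$ be sets of at most $C/2$ colors. Put $i_0=0$, and let $i_k$ be the least $i>i_{k-1}$ whose color is not in $S_k$. Then $i_P\le4P$.
\end{lemma}

\begin{proof}
Every positive index $i\le i_P$ with color outside $S_P$ is one of $i_1,\dots,i_P$. Hence $\lfloor i_P/C\rfloor\,C/2\le P$, and so $i_P\le2P+C$.
\end{proof}

\subsection{Online Learning}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T\le\tau$ be the algorithm's horizon. Take $H=4T$ and $C=2\min\{T,\lceil D/4\rceil\}$, and let all pairs be real. Let $S_t$ be the set of colors played at least $2T/C$ times before round $t$. These sets increase and have size at most $C/2$. With $i_t$ as in Lemma~\ref{lem:pointer}, the adversary plays $y_t=(i_t-1,S_t)$, and we announce $z_{i_t}$ after round $t$. The expert $z_{i_T}$ has zero loss in every round.

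The sets of zero-loss experts of $y_1,y_2,\dots$ are nonempty and decreasing. Consider a query to $\Opt$ before any abort. If the latest real action in its support is $y_j$, then the minimizers are the zero-loss experts of $y_j$, and the answer is the announced expert $z_{i_j}$. Answers of $\Val$ are also determined by the disclosed information, so Lemma~\ref{lem:guess} applies.

If the player has zero loss in round $t$, then $x_t=z_i$ for some $i\ge i_t$ with color outside $S_t$. This expert has not been announced, so it was hit. A color is played at most $\lceil2T/C\rceil\le4T/C$ times while it is outside $S_t$. Each hit therefore accounts for at most $4T/C$ rounds of zero loss, and
\[
\E\Big[\frac{\Reg(T)}T\Big]\ge1-\frac{4\tau H2^C}M-\frac{16\tau}{nC}.
\]
Since $\tau H\le4c^2ND$ and $C\le D/2+2$, the first subtracted term is $O(c^2)$ by \eqref{eq:D}. The second is at most
\[
\frac{128\,\tau T}{NC}\le128\max\Big\{\frac\tau{2N},\frac{2\tau^2}{ND}\Big\}=O(c).
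\]
For small $c$, the expected average regret exceeds $\frac12$.
\end{proof}

\subsection{Zero-sum Games}

\begin{proof}[Proof of Theorem~\ref{thm:glower}]
Take $C=16\lceil D/32\rceil$, $L=\lceil8\tau/C\rceil$ and $H=LC$. Then $D/2\le C\le D/2+16$ and $H\le8\tau+C\le N$. The \emph{level} of row $z_i$ is $\lceil i/C\rceil$, so each of the levels $1,\dots,L$ has one marked row of each color. The real columns are the pairs $(jC,S)$ with $0\le j\le L$ and $|S|\le C/4$, and we call $j$ the level of such a column.

Let $G^1$ be the resulting matrix, and obtain $G^0$ from it by making the columns of level $L$ blank. The value of $G^1$ is $1$, because its columns of level $L$ consist of ones. The value of $G^0$ is at most $\frac14$, as shown by the uniform distribution on the marked rows of level $L$.

In both games $\BR^1$ is the oracle $\Opt$ defined above. To define $\BR^2(p)$, let $j\ge0$ be least such that the support of $p$ has at most $C/4$ marked rows of level greater than $j$, and let $S$ be the set of their colors. The oracle returns $(jC,S)$, which has payoff $1$ against $p$. The one exception is that in $G^0$, when $j=L$, it returns an arbitrary best response.

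Run the algorithm on $G^1$, and announce each $z_i$ that $\BR^1$ returns on a query containing a real column. The index $i$ depends only on the pairs and weights in the query. The pair returned by $\BR^2$ depends only on which mentioned rows are marked. Hence Lemma~\ref{lem:guess} applies. As $\tau H=O(cND)$, the abort probability is $O(c)$ by \eqref{eq:D}. By Markov's inequality, more than $C/8$ hits occur with probability at most
\[
\frac{32\tau}{nC}\le\frac{64\tau(8\tau+C)}{NC}=O(c).
\]

Suppose that neither event occurs. We claim that $\BR^2$ never returns a column of level $L$. At any moment, let $j^*<L$ be the largest level it has returned, with $j^*=0$ initially. On the columns given so far, a marked row of level above $j^*+1$ agrees with the marked row of the same color at level $j^*+1$. By the tie-breaking rule, all announced rows therefore have level at most $j^*+1$.

If $\BR^2$ now returns a level $j>j^*$, its input contains more than $C/4$ marked rows of level at least $j$. At most $C/8$ of them were hit, so more than $C/8$ were announced. It follows that $j=j^*+1$, and that these announced rows have level exactly $j$. Reaching level $L$ would thus take more than $LC/8\ge\tau$ calls to $\BR^1$, which proves the claim.

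For small $c$, the runs on $G^0$ and $G^1$ therefore coincide with probability at least $0.99$. The two values differ by at least $\frac34$, so no estimate is within $\frac13$ with probability $0.6$ in both games. Finally, the payoff of a $\frac14$-equilibrium is within $\frac14$ of the value. It can be estimated within $\frac1{12}$, with probability $0.99$, from $O(1)$ sampled entries. The bound for equilibria follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2023)]{AGHM} N.~Alon, A.~Gonen, E.~Hazan and S.~Moran. Boosting simple learners. \emph{TheoretiCS}, 2023.
\bibitem[Alth\"ofer(1994)]{Alt} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.
\bibitem[Assos et~al.(2023)]{AADDF} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.
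\bibitem[Attias et~al.(2026)]{AHR} I.~Attias, S.~Hanneke and A.~Ramaswami. Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.
\bibitem[Ben-Eliezer and Yogev(2020)]{BY} O.~Ben-Eliezer and E.~Yogev. The adversarial robustness of sampling. \emph{PODS}, 2020.
\bibitem[Block et~al.(2022)]{BDGR} A.~Block, Y.~Dagan, N.~Golowich and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. arXiv:2202.04690.
\bibitem[Blum and Mansour(2007)]{BM} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.
\bibitem[Cesa-Bianchi et~al.(2007)]{CMS} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Clarkson(1995)]{Cla} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{JACM}, 42, 1995.
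\bibitem[Freund and Schapire(1999)]{FS} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem[Gofer et~al.(2013)]{GCGM} E.~Gofer, N.~Cesa-Bianchi, C.~Gentile and Y.~Mansour. Regret minimization for branching experts. \emph{COLT}, 2013.
\bibitem[Grigoriadis and Khachiyan(1995)]{GK} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters}, 18, 1995.
\bibitem[Haghtalab et~al.(2022)]{HHSY} N.~Haghtalab, Y.~Han, A.~Shetty and K.~Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549.
\bibitem[Hazan(2019)]{Hazan} E.~Hazan. \emph{Introduction to Online Convex Optimization}. arXiv:1909.05207, revised version.
\bibitem[Hazan and Koren(2016)]{HK} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016. arXiv:1504.02089.
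\bibitem[Hellerstein et~al.(2017)]{HLP} L.~Hellerstein, T.~Lidbetter and D.~Pirutinsky. Solving zero-sum games using best response oracles with applications to search games. arXiv:1704.02657.
\bibitem[Hoeffding(1963)]{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
\bibitem[Lipton and Young(1994)]{LY} R.~Lipton and N.~Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.
\bibitem[Peng and Rubinstein(2023)]{PR} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.
\bibitem[Schapire et~al.(1998)]{SFBL} R.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.
\end{thebibliography}

\appendix
\section{Tight Lower Bound for Leader Feedback}\label{sec:leader}

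Here we prove Theorem~\ref{thm:leader}. We strengthen the construction of Section~\ref{sec:lower} in three ways, each worth a factor of about $1/\eps$. Recognizing a marked expert now takes about $\eps^{-2}$ queries. Each block lasts about $\eps^{-2}$ rounds, by splitting its marked expert into two that follow opposite random walks, as with the branching experts of \citet{GCGM}. And the adversary can handle about $\eps^{-2}\log M$ colors, since it only needs to penalize them slightly.

\paragraph{Parameters.}
Let $\lambda=\lceil c_1\ln(N/\eps)\rceil$ for a large absolute constant $c_1$. If $\eps^{-2}<4\lambda^8$, the theorem follows from Theorem~\ref{thm:lower}, because $\Opt$ can supply the leaders. Otherwise let $Q\ge\lambda^2$ be the largest power of $4$ not exceeding $\lambda^{-6}\eps^{-2}$, and set
\[
h=4\lambda^2Q,\quad \Delta=\lambda^2\sqrt Q=\frac{\lambda\sqrt h}2,\quad \gamma=\frac\Delta h=\frac1{4\sqrt Q},\quad m=\Big\lfloor\frac Q{\lambda^2}\Big\rfloor,\quad d=\Big\lfloor\frac{\ln M}{4\ln(3Q^2)}\Big\rfloor .
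\]
Each of $m,h,Q$ is $\tOm(\eps^{-2})$ and at most $\eps^{-2}$, and $h$ and $\Delta$ are even integers. Since $3Q^2\le\eps^{-4}\le M^{1/5}$, we have $d\ge1$ and $d=\tOm(\log M)$. It thus suffices to defeat a deterministic algorithm with running time
\begin{equation}\label{eq:tau}
\tau\le c\min\{mN,\sqrt{mhQdN}\},
\end{equation}
where $c$ is a small absolute constant.

Two experts with opposite random binary losses force expected regret $\Omega(\sqrt T)$, so the horizon must satisfy $T=\Omega(\eps^{-2})$. As $h\le4\lambda^{-4}\eps^{-2}$, we get $P=\lfloor T/(2h)\rfloor\ge1$ and $2hP\le T\le4hP$. Put $H=4P$ and $C=\min\{2P,Qd\}$. By \eqref{eq:tau}, $H\le2\tau/h\le2cN$, so $n=\lfloor N/(4H)\rfloor\ge N/(8H)$.

The penalties come from the following lemma, a version of the Hadamard construction that \citet{AGHM} use for boosting.

\begin{lemma}\label{lem:code}
There is a set $\mathcal B\subseteq[-1,1]^C$ of size at most $M^{1/4}$ such that, for every set $S$ of colors, $-\Delta\mathbf 1_S$ is a sum of $h$ members of $\mathcal B$, with repetitions allowed.
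\end{lemma}

\begin{proof}
First consider $Q$ coordinates. Let $\psi_1,\dots,\psi_Q$ be the rows of a Hadamard matrix, and take the at most $3Q^2$ vectors $(k/Q)\psi_j$ with integer $|k|\le Q$. Write $-\Delta\mathbf 1_S=\sum_j\beta_j\psi_j$. Each $Q\beta_j$ is an integer, so $\beta_j\psi_j$ is a sum of $\lceil|\beta_j|\rceil$ of our vectors. Also $\sum_j\beta_j^2\le\Delta^2$, so $\sum_j\lceil|\beta_j|\rceil\le\Delta\sqrt Q+Q\le h$. Pad the sum with zero vectors. The $d$-fold product of this set, restricted to $C\le Qd$ coordinates, has the required property and size at most $(3Q^2)^d\le M^{1/4}$.
\end{proof}

\paragraph{The instance.}
We work with gains $g\in[-2\lambda^2,2\lambda^2]$; the corresponding loss is $\frac12-g/(4\lambda^2)$. A \emph{team} $x$ consists of two experts $x^+$ and $x^-$. Form blocks $X_1,\dots,X_H$ of $n$ teams each, colored as before. The remaining experts always gain $0$. Independently mark a uniform team $z_i$ in each block. Given the marks, every team independently draws a uniform string $u_x\in\{\pm1\}^h$, with sum $\Delta$ if it is marked and sum $0$ otherwise. There are three kinds of actions, all with public names.
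\begin{itemize}[nosep]
\item A \emph{duel} action $(x,\xi)$, where $\xi=\pm1$, gives $x^\pm$ the gain $\pm2\lambda^2\xi$.
\item A \emph{drift} action $(j,a,b)\in[h]\times[H]\times\mathcal B$ gives the gain $u_x(j)+b(i\bmod C)$ to both experts of every team $x\in X_i$ with $i>a$.
\item An \emph{idle} action gives nothing.
\end{itemize}
Gains not specified are zero. There are at most $N/2\le M/2$ duel actions. By \eqref{eq:tau}, $\tau\le c\eps^{-3}\sqrt{N\ln M}\le cM^{0.65}\sqrt{\ln M}$, so there are at most $hHM^{1/4}\le2\tau M^{1/4}\le M/4$ drift actions. The other names denote idle actions.

\paragraph{The adversary.}
There are $P$ phases of $2h$ rounds, followed by idle rounds. Let $S_k$ be the set of colors played at least $2T/C$ times before phase $k$, and let $i_k\le H$ be as in Lemma~\ref{lem:pointer}. We announce $z_{i_k}$ at the start of phase $k$. The phase has two stages of $h$ rounds.
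\begin{enumerate}[nosep]
\item The adversary plays $(z_{i_k},\xi)$ with fresh uniform signs until the signs sum to $\pm\sqrt Q$ or the stage ends. It idles for any remaining rounds of the stage.
\item It takes $b_1,\dots,b_h\in\mathcal B$ with sum $-\Delta\mathbf 1_{S_k}$, chosen as a function of $S_k$, and plays the $h$ actions $(j,i_k,b_j)$ in uniformly random order.
\end{enumerate}
An expert's total gain in the second stage is
\[
\mu_k=\Delta\big(\mathbf 1[\text{its team is marked}]-\mathbf 1[\text{its color is in }S_k]\big)
\]
if its block index exceeds $i_k$, and $\mu_k=0$ otherwise. Both experts of $z_{i_k}$ therefore start phase $k$ with total gain exactly $(k-1)\Delta$, and they gain nothing after their duel. Hence the total gains of announced experts are determined by the actions played.

We analyze a \emph{modified game}, in which the player is told the best announced expert in place of the leader, with ties broken by index. We cut off the algorithm's queries if necessary, so that it makes at most $\tau$ plays and queries in this game too. In the true game, ties among leaders are broken in favor of announced experts, and then by index.

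Let $\mathcal E$ be the event that, in the modified game, every duel reaches $\pm\sqrt Q$, and that for every phase $k$, every expert and every $j\le h$, the expert's gain over the last $j$ rounds of the phase is within $\lambda\sqrt j/100$ of $j\mu_k/h$.

\begin{lemma}\label{lem:good}
$\Pr(\mathcal E)\ge1-\eps$, and on $\mathcal E$ the modified and true games coincide.
\end{lemma}

\begin{proof}
From any starting point, a simple random walk leaves $(-\sqrt Q,\sqrt Q)$ in expected time at most $Q$. So a duel is unfinished with probability at most $2^{-h/(2Q)}=2^{-2\lambda^2}$. Drift gains lie in $[-2,2]$, so each of the at most $NT$ remaining conditions fails with probability at most $2e^{-\lambda^2/80000}$. Since $T\le N/\eps^2$, the first claim holds for large $c_1$.

Assume $\mathcal E$. Every unannounced expert starts phase $k$ with total gain at most $(k-1)\Delta$. During the duel this total does not change, while one of the two duelists has at least $(k-1)\Delta$. The winner ends with $(k+1)\Delta$. During the second stage an unannounced expert has at most $k\Delta+\lambda\sqrt h/100<(k+1)\Delta$. So the reported expert is the true leader in every round.
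\end{proof}

A team is \emph{touched} whenever one of its experts is played or passed to $\Val$. A value query on a drift action $(j,a,b)$ \emph{reads} $u_x(j)$, and we disclose that entry. A team is \emph{opened} as soon as it has been touched $m$ times, or the distinct entries read from it sum to $\pm\sqrt Q$. We then disclose whether it is marked. A \emph{hit} is now the opening of a marked, unannounced team.

\begin{lemma}\label{lem:hits}
In the modified game, the expected number of hits is $O(\tau/(mn))$.
\end{lemma}

\begin{proof}
The player's view depends on the marks and strings only through reads, openings and announcements. Given the marks, the successive distinct entries read from a team are thus a sample without replacement. The sum of at most $m$ of them has mean in $[0,\gamma m]\subseteq[0,\sqrt Q/2]$. So it reaches $\pm\sqrt Q$ within $m$ reads with probability at most $2me^{-Q/(8m)}\le2me^{-\lambda^2/8}\le1/N$. The expected number of openings is therefore at most $\tau/m+1\le2\tau/m$.

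Suppose that $j_+$ positive and $j_-$ negative entries have been read from team $x$. The ratio of their likelihoods for a marked and an unmarked team is
\[
\rho_x=\prod_{0\le r<j_+}(1+\theta_r)\prod_{0\le r<j_-}(1-\theta_r),\qquad\theta_r=\frac\Delta{h-2r}.
\]
Up to and including the moment of opening, $j_++j_-\le m\le h/4$ and $|j_+-j_-|\le\sqrt Q$. Then $\theta_r\le2\gamma\le\frac12$, and pairing the factors with equal $r$ gives
\[
|\ln\rho_x|\le8\gamma^2\cdot\frac m2+4\gamma\sqrt Q\le2.
\]
If $z_i$ is neither hit nor announced, its conditional distribution is proportional to $\rho_x$ on the unopened teams of $X_i$. So while fewer than $n/2$ teams of the block are open, an opening is a hit with probability at most $2e^4/n$. The number of blocks that ever have $n/2$ open teams is at most $2/n$ times the number of openings, and each has one marked team. The expected number of hits is thus at most $(2e^4+2)\cdot2\tau/(mn)$.
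\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leader}]
We bound the player's expected gain in the modified game. It is zero in duel and idle rounds. Consider a drift round in which $j$ actions of the stage remain. Given the instance and the past, the expected gain is the average gain of $x_t$ over these $j$ actions. This is always at most $2$, and on $\mathcal E$ it is at most $\mu_k(x_t)/h+\lambda/(100\sqrt j)$. The last term sums over the stage to at most $\lambda\sqrt h/50=\Delta/25$. If $Y$ counts the drift rounds with $\mu_k(x_t)>0$, then
\begin{equation}\label{eq:gain}
\E[\text{player's gain}]\le\gamma\,\E Y+P\Delta/25+2\eps T.
\end{equation}

In a round counted by $Y$, the team played is marked and unannounced, and its color is outside $S_k$. At most $Hm\le Ph/\lambda^4$ such rounds use a team that was not yet open. In all the others, the team has been hit. A color is played at most $2T/C+2h\le4T/C\le16Ph/C$ times while it is outside $S_k$. Hence
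\[
\gamma\,\E Y\le P\Delta\Big(\lambda^{-4}+\frac{16\,\E[\text{hits}]}C\Big).
\]
By Lemma~\ref{lem:hits}, the bounds $n\ge N/(32P)$ and $P\le\tau/h$, and \eqref{eq:tau},
\[
\frac{\E[\text{hits}]}C=O\Big(\frac{\tau P}{mNC}\Big)=O\Big(\max\Big\{\frac\tau{mN},\frac{\tau^2}{mhQdN}\Big\}\Big)=O(c).
\]
Also $2\eps T\le32\eps\sqrt Q\,P\Delta\le32\lambda^{-3}P\Delta$. For large $c_1$ and small $c$, the right-hand side of \eqref{eq:gain} is therefore at most $P\Delta/4$.

The best expert gains at least $P\Delta$ on $\mathcal E$, and always at least $0$. As $\eps\le\lambda^{-3}$, the expected regret in gains is at least $P\Delta/2$. In terms of losses, the expected average regret is at least
\[
\frac{P\Delta/2}{4\lambda^2\cdot4hP}=\frac1{128\lambda^2\sqrt Q}\ge\frac{\lambda\eps}{128}.
\]
Average regret lies in $[-1,1]$, so by Lemma~\ref{lem:good} passing to the true game lowers this by at most $2\eps$. For large $c_1$ the result still exceeds $\eps$.
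\end{proof}

\end{document}
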